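# THE CRITICAL EXPONENT 3/2 FOR UNIQUENESS AND COMPLEXITY OF A CONSTRAINED OPTIMAL CONTROL PROBLEM GOVERNED BY A NONSMOOTH ELLIPTIC PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed tracking problem for $-\Delta y+\lambda\max(0,y)^s=u$, $s\ge1$, on the unit square or cube, with an $L^2$ control cost and a constant positive upper bound on the control. All coefficients are fixed, and only the target varies, in a bounded set. We prove that the global minimizer is unique for all sufficiently small targets if and only if $s>3/2$. For rational parameters and piecewise constant rational targets, the same exponent governs the cost of computing the optimal value within $\epsilon$. If $s>3/2$, a finite element algorithm does this in time polynomial in $1/\epsilon$ and the input length. If $s=3/2$, quasi-polynomial time suffices. If $1\le s<3/2$, and in particular for the nonlinearity $\max(0,y)$, the task is NP-hard, however small the positive coefficient $\lambda$ and the targets are and however large the control cost is. The proofs rest on a level set estimate for optimal states and on a construction that simulates nonconvex plate problems through the target alone.

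**1. Introduction.** This paper deals with the constrained optimal control problem

$$\min_{u\in K}J(y,u)=\frac12\int_\Omega(y-y_d)^2dx+\frac\alpha2\int_\Omega u^2dx\tag{1}$$

subject to

$$-\Delta y+\lambda\max(0,y)^s=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{2}$$

where $\Omega=(0,1)^n$, $n\in\{2,3\}$, and

$$K=\{u\in L^2(\Omega):u\le q\text{ a.e. in }\Omega\}.\tag{3}$$

The numbers $\alpha,\lambda,q>0$ and $s\ge1$ are fixed. A solution always means a global minimizer, and $\mathcal J(y_d)$ denotes the optimal value.

For $s=1$, equations of this type describe membranes partly covered by water and confined plasmas. Yan, Chang and Yan [16] observed that nonuniqueness obstructs the usual error analysis, and they estimated the optimal value instead. For an optimal control in $H^1$, they obtained the finite element error $O(h^2)$. They deduced an $O(h)$ error for the control under a quadratic growth assumption.

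Their estimate concerns the global minimum of a nonconvex discrete problem. They proposed two linearization methods for this problem, attributed their success to the weakness of the nonlinear term, and noted the lack of convergence conditions that are easy to check. Two questions remain. Does a weak nonlinearity make the solution unique? Can the global minimum be computed efficiently?

Optimality conditions for $s=1$ have since been developed by Christof, Clason, Meyer and Walther [4] and by Nhu [11]. The second order theory in [11] assumes a bound on the measure of $\{0<|y|<t\}$. Ahmad Ali, Deckelnick and Hinze [1, 2] proved that a stationary point with a small adjoint state is the unique solution. Their nonlinearities have locally Lipschitz derivatives, which for (2) means $s\ge2$. Pighin [12] constructed semilinear problems with several solutions. Christof and Hafemeyer [5] proved nonuniqueness for a large class that includes the state equation with $s=1$, but they vary a desired control as well as $y_d$.

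We answer both questions for (1)–(3). For targets bounded by any fixed constant $M>0$, and in the computational model of Section 4, Theorems 3.6 and 4.5 give the following.

| | $1\le s<3/2$ | $s=3/2$ | $s>3/2$ |
|---|---|---|---|
| Unique solution for all small targets | no | no | yes |
| Optimal value within $\epsilon$ | NP-hard | quasi-polynomial time | polynomial time |

Nothing but the target depends on the instance. The threshold lies half a derivative below $s=2$, where the nonlinearity acquires a locally bounded second derivative. We know of no earlier result that locates it.

The exponent has a simple explanation. After integration by parts, the control cost contains a multiple of $\int_{\{y>0\}}y^{s-1}|\nabla y|^2$. The optimality system has order four, so a target of size $a$ can put a ripple of frequency $\nu$ and amplitude $a\nu^{-4}$ on a state of size $\nu^{-4}$. Relative to the quadratic energy of that state, the ripple contributes $a^2\nu^{6-4s}$ to this integral. For $s<3/2$ the contribution can be large while $a$ is small, and we use it to encode graphs. For $s>3/2$, a level set estimate excludes every effect of this kind.

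The paper is organized as follows. Section 2 contains the weak form, the finite element scheme and some elementary estimates. Section 3 proves the level set estimate and the uniqueness theorem. Section 4 presents the algorithm and the lower bound.

**2. Weak form and finite element scheme.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and set $\mathcal H(\Omega)=H^2(\Omega)\cap H^1_0(\Omega)$. On any cube, sine series show that $\|\nabla^2v\|=\|\Delta v\|$ for $v\in\mathcal H$. We assume $\|y_d\|\le M$. The positive constants $c,C$ may depend on $n,s,\alpha,\lambda,q,M$, whereas an *absolute* constant depends on none of these.

Let $\varphi(t)=t^{s-1}$ for $t>0$ and $\varphi(t)=0$ for $t\le0$. Put

$$f(t)=\lambda\max(0,t)^s,\qquad f'=\lambda s\varphi,\qquad R(t,z)=f(t+z)-f(t)-f'(t)z\ge0.$$

For $u\in L^2(\Omega)$, the weak state equation

$$(\nabla y,\nabla v)+(f(y),v)=(u,v)\qquad\forall v\in H^1_0(\Omega)\tag{4}$$

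has a unique solution $y=y(u)\in\mathcal H(\Omega)$; see [14, Chapter 4]. Squaring (2) and integrating by parts gives

$$\|u\|^2=\|\Delta y\|^2+2\int_\Omega f'(y)|\nabla y|^2dx+\|f(y)\|^2.\tag{5}$$

If $a\ge0$ is bounded and $e\in\mathcal H(\Omega)$ solves $-\Delta e+ae=g$, then, with $C$ independent of $a$,

$$\|e\|_{L^\infty}\le C\|g\|,\quad\|e\|\le C\|g\|_{L^1},\quad\|e\|\le C\|g\|_{H^{-1}},\quad\|\Delta e\|_{L^1}\le2\|g\|_{L^1}.\tag{6}$$

These bounds follow from comparison, duality, testing with $e$, and testing with approximations of $\operatorname{sgn}e$, respectively. They apply to the difference of two states, with $g$ the difference of the controls.

Solutions of (1)–(3) exist by the direct method, also when the constraint is dropped. Comparison with $u=0$ gives $2\mathcal J(y_d)\le\|y_d\|^2$. The function $\sqrt{2\mathcal J}$ is a distance to a fixed set, so $\mathcal J$ is Lipschitz on bounded subsets of $L^2(\Omega)$.

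If $s>1$, the map $u\mapsto y(u)$ is $C^1$ by the inverse function theorem. Each solution $(y,u)$ then has an adjoint state $p\in\mathcal H(\Omega)$ with

$$-\Delta p+f'(y)p=y-y_d,\qquad u=\min(q,-p/\alpha),\tag{7}$$

$$\|y\|_{H^2}+\|p\|_{H^2}+\|u\|_{H^1}\le C\|y_d\|.\tag{8}$$

For dyadic $h$, let $T^h$ be the standard nested uniform simplicial meshes of $\Omega$. Let $V_0^h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $U^h$ the space of piecewise constants, and $Q_h$ the $L^2$-projection onto $U^h$. The discrete state $y_h(u)\in V_0^h$ satisfies (4) for all $v\in V_0^h$. The scheme of [16] is

$$\mathcal J_h(y_d)=\min_{u_h\in K\cap U^h}J(y_h(u_h),u_h).\tag{9}$$

The value estimate in the next lemma follows the argument of [16].

**Lemma 2.1.** *For $u$ in a bounded subset of $L^2(\Omega)$, we have $\|y_h(u)\|_{L^\infty}\le C$ and $\|y(u)-y_h(u)\|\le Ch^2$. Moreover, $|\mathcal J(y_d)-\mathcal J_h(y_d)|\le Ch$, and the bound is $Ch^2$ if $s>1$.*

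**Proof.** Let $I_hy$ be the nodal interpolant of $y=y(u)$, and let $e=y_h(u)-I_hy$. Monotonicity of $f$ gives

$$\|\nabla e\|^2\le(\nabla(y-I_hy),\nabla e)+(f(y)-f(I_hy),e)\le Ch\|\nabla e\|.$$

Hence $\|e\|_{L^\infty}\le Ch^{-1/2}\|e\|_{L^6}\le Ch^{1/2}$, and $y_h(u)$ is bounded. The error $y-y_h(u)$ therefore satisfies Galerkin orthogonality for an operator $-\Delta+a$ with $0\le a\le C$. The Aubin–Nitsche argument gives the $L^2$ estimate.

Let $u$ and $u_h$ be continuous and discrete solutions. Then $\mathcal J\le J(y(u_h),u_h)\le\mathcal J_h+Ch^2$. Conversely, $Q_hu\in K$ and $\|Q_hu\|\le\|u\|$, so (6) yields

$$\mathcal J_h\le\mathcal J+Ch^2+C\|u-Q_hu\|_{H^{-1}}\le\mathcal J+Ch^2+Ch\|u-Q_hu\|.$$

For $s>1$, the last term is $O(h^2)$ by (8). □

**Lemma 2.2.** *There is $M_1>0$ such that, for $\|y_d\|\le M_1$, dropping the constraint $u\le q$ does not change the set of solutions.*

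**Proof.** Let $u$ solve the unconstrained problem, and set $v=\min(u,q)$. Then $\|v\|\le\|u\|\le C\|y_d\|$, and (6) gives

$$0\le J(y(v),v)-J(y(u),u)\le(C\|y_d\|-\alpha q)\|u-v\|_{L^1}.$$

Thus $u=v\in K$ for small $\|y_d\|$. The two problems therefore have the same value and the same solutions. □

**3. Level set estimate and uniqueness.** The second derivative of $f$ enters the problem multiplied by $p$. Where $y$ is small, $|p|$ is controlled by $|\Delta y|+|y|$. We exploit the fact that a function cannot stay near zero on a large set while its Laplacian is large, provided that its fourth derivatives are under control.

We begin in one dimension. The summation over intervals below is familiar from the study of roots of functions [8].

**Lemma 3.1.** *If $v\in W^{4,1}(0,1)$ and $v''(0)=v''(1)=0$, then*

$$\int_{\{|v|\le t\}}|v''|\,dx\le4\,t^{1/2}\|v''''\|_{L^1}^{1/2}\qquad\forall t>0.$$

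**Proof.** Let $I$ be a component of $\{v''\ne0\}$, and let $m_I=\max_I|v''|$. By Rolle's theorem, $v'''$ has a zero in $I$. Hence $m_I\le|I|\int_I|v''''|$.

Split $I$ into at most two intervals on which $v'$ has constant sign. On each of them, $\{|v|\le t\}$ is empty or an interval with endpoints $a\le b$, and

$$\Big(\int_a^b|v''|\Big)^2=|v'(b)-v'(a)|^2\le|v'(b)^2-v'(a)^2|\le2m_I\int_a^b|v'|\le4m_It.$$

Thus $I$ contributes at most $4(m_It)^{1/2}$. Summing over $I$ with the Cauchy–Schwarz inequality proves the claim. □

**Lemma 3.2.** *Let $s>1$. Every solution of (1)–(3) satisfies*

$$\int_{\{|y|\le t\}}|p|\,dx\le C\,(t|\log t|)^{1/2}\qquad\text{for }0<t\le1/4.\tag{10}$$

**Proof.** By (7), $\Delta y=F_1(y)+F_2(p)$, where $F_1=f$ and $F_2(\xi)=\max(-q,\xi/\alpha)$. Both functions are convex and vanish at zero. Mollify $F_i$ at scale $t$ and subtract the value at zero. On the bounded ranges of $y$ and $p$, the resulting functions satisfy

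$$|F_{i,t}-F_i|\le Ct,\qquad|F_{i,t}'|\le C,\qquad0\le F_{i,t}''\le C/t.$$

For $(F,v)=(F_{1,t},y)$ or $(F_{2,t},p)$, we have $\Delta F(v)=F'(v)\Delta v+F''(v)|\nabla v|^2$ and

$$\int_\Omega F''(v)|\nabla v|^2dx=-\int_\Omega\big(F'(v)-F'(0)\big)\Delta v\,dx\le C.$$

Also $\|\nabla v\|_{L^4}\le C$ by (8). Hence $g=F_{1,t}(y)+F_{2,t}(p)$ belongs to $\mathcal H(\Omega)$, with $\|\Delta g\|_{L^1}\le C$ and $\|\Delta g\|\le C/t$. Interpolation gives $\|\Delta g\|_{L^r}\le C$ for $r=1+1/|\log t|$.

Let $w\in\mathcal H(\Omega)$ solve $\Delta w=g$. Its odd periodic extension belongs to $H^4$ on the torus. For $1<r\le2$, the Fourier multiplier $k_i^4/|k|^4$ has $L^r$ operator norm at most $C/(r-1)$, by the Mikhlin theorem and transference [9]. Therefore

$$\|\partial_i^4w\|_{L^1}\le C|\log t|,\qquad i=1,\dots,n.$$

We also have $|\Delta(y-w)|\le Ct$, and hence $|y-w|\le Ct$.

By oddness, Lemma 3.1 applies to $w$ on almost every line parallel to the $x_i$-axis. Integrating over these lines gives

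$$\int_{\{|y|\le t\}}|\partial_i^2w|\,dx\le\int_{\{|w|\le Ct\}}|\partial_i^2w|\,dx\le C(t|\log t|)^{1/2}.$$

Finally, $p$ is bounded and $q>0$, so (7) implies $|p|\le C|u|$. On $\{|y|\le t\}$ we have $|u|\le|\Delta w|+Ct$, and (10) follows. □

For $s>1$, put $\beta=\min(s,2)$ and

$$\mathcal L(\tau)=\begin{cases}1,&s>3/2,\\ \tau^{s-3/2}|\log\tau|^{3/2},&1<s\le3/2.\end{cases}$$

**Lemma 3.3.** *Let $s>1$. Every solution satisfies*

$$\int_\Omega|p|\,(|y|+\tau)^{\beta-2}dx\le C\mathcal L(\tau)\qquad\text{for }0<\tau\le1/4.$$

*If $s>3/2$, the integral tends to zero as $\|y_d\|\to0$, uniformly in $\tau>0$ and in the solution.*

**Proof.** By (8) and (10), the set $\{2^{-k-1}<|y|+\tau\le2^{-k}\}$, $k\ge2$, contributes at most

$$C\,2^{k(2-\beta)}\min\big(\|y_d\|,\,k^{1/2}2^{-k/2}\big).$$

It is empty if $2^{-k}<\tau$. The rest of $\Omega$ contributes at most $C\|y_d\|$. Summation proves the first claim, and dominated convergence proves the second. □

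We shall combine this lemma with an elementary inequality. For $s>1$ and $a,b$ in a bounded set,

$$|f'(a)-f'(b)|\le C\,d\,(|b|+d)^{\beta-2}\qquad\text{if }|a-b|\le d,\ d>0.\tag{11}$$

For $s\ge2$ this is Lipschitz continuity. For $s<2$, use the mean value theorem if $d\le|b|/2$ and Hölder continuity otherwise.

**Lemma 3.4.** *Let $s>3/2$. If $\|y_d\|$ is sufficiently small, every solution $(y,u)$ satisfies*

$$J(y(v),v)\ge J(y,u)+\frac\alpha4\|v-u\|^2\qquad\forall v\in K.\tag{12}$$

**Proof.** Let $v\ne u$ and $z=y(v)-y$. Then $-\Delta z+f'(y)z=v-u-R(y,z)$. Testing with $p$ gives the expansion used in [1],

$$J(y(v),v)-J(y,u)=\frac12\|z\|^2+\frac\alpha2\|v-u\|^2+(p+\alpha u,v-u)-(p,R(y,z)).$$

The third term is nonnegative by (7).

Suppose that $\|v-u\|\le1$, and let $d=\|z\|_{L^\infty}\le C\|v-u\|$. By (11), $R(y,z)\le Cd^2(|y|+d)^{\beta-2}$. Lemma 3.3 then gives $|(p,R(y,z))|\le\frac\alpha4\|v-u\|^2$ for small $\|y_d\|$.

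If $\|v-u\|>1$, then (12) follows for small $\|y_d\|$ from $J(y(v),v)\ge\frac\alpha2\|v\|^2$, $J(y,u)\le\frac12\|y_d\|^2$ and (8). □

For the converse, we show that uniqueness would force a convexity property that fails. This is in the spirit of the Chebyshev set argument of [5]. An exact $L^1$ penalty allows us to use small targets only.

**Lemma 3.5.** *Let $1\le s\le3/2$. For every $M>0$, there is a target with $\|y_d\|_{L^\infty}\le M$ and at least two solutions.*

**Proof.** We may assume $M\le M_1$. Put

$$\mathcal A(y)=-\Delta y+f(y),\qquad E(y)=\frac12\|y\|^2+\frac\alpha2\|\mathcal A(y)\|^2.$$

By Lemma 2.2, the optimal states are the minimizers of $E-(y_d,\cdot)$ on $\mathcal H(\Omega)$.

Choose $v\in C_c^\infty(\Omega)$ equal to $x_1-\frac12$ near the center of $\Omega$. Let $w=\eta v^2$, where $0<\eta\le1$. Then $\mathcal A(w)\in C_c^2(\Omega)$ has $C^2$ norm at most $C\eta$. For $z\in\mathcal H(\Omega)$,

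$$E(w+z)-E(w)=(g_w,z)+\frac12\|z\|^2+\frac\alpha2\|\mathcal A(w+z)-\mathcal A(w)\|^2+\alpha(\mathcal A(w),R(w,z)),\tag{13}$$

where $g_w=w+\alpha(-\Delta+f'(w))\mathcal A(w)$ satisfies $|g_w|\le C\eta$.

We first show that $w$ does not minimize $E-(g,\cdot)$ for any $g$. Near the center, $\mathcal A(w)\le-\eta$. Take a smooth $z$ supported in this region and equal to $1$ on a small ball $B$ about the center. By (13),

$$E(w+tz)+E(w-tz)-2E(w)\le Ct^2-\alpha\eta\int_BR(w,-t)\,dx.$$

Fix $\eta$ and let $t\downarrow0$. On $\{t/4\le w\le t/2\}$ we have $R(w,-t)\ge ct^s$, so the integral is at least of order $t^{s+1/2}$. If $s=3/2$, then $R(w,-t)\ge ct^2w^{-1/2}$ on $\{w\ge2t\}$, so the integral is at least of order $t^2|\log t|$. In either case the second difference is negative for small $t$, as required.

Now suppose that every $g$ in $\mathcal B=\{g:\|g\|_{L^\infty}\le M\}$ has a unique optimal state $y_g$. The function

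$$\Phi(g)=\min_y\,[E(y)-(g,y-w)]$$

is weakly upper semicontinuous on $L^2(\Omega)$. It therefore attains its maximum over $\mathcal B$ at some $g$. For $g'\in\mathcal B$ and $g_t=g+t(g'-g)$, $0<t\le1$, we obtain

$$\Phi(g)\ge\Phi(g_t)\ge\Phi(g)-t(g'-g,y_{g_t}-w).$$

The states $y_{g_t}$ are bounded in $H^2$, and their weak limit points as $t\downarrow0$ are optimal for $g$. Uniqueness gives $(g'-g,z)\ge0$, where now $z=y_g-w$.

With $g'=-M\operatorname{sgn}z$, it follows that $-(g,z)\ge M\|z\|_{L^1}$. The function $z$ is bounded independently of $\eta$, so $R(w,z)\le C|z|$. By optimality and (13),

$$0\ge E(y_g)-E(w)-(g,z)\ge(M-C\eta)\|z\|_{L^1}.$$

For small $\eta$ this forces $y_g=w$, which we have excluded. □

These lemmas give our first main result.

**Theorem 3.6.** *Consider (1)–(3) on $(0,1)^n$, $n\in\{2,3\}$, with any constants $\alpha,\lambda,q>0$.*

*(a) If $s>3/2$, there is $M_0>0$ such that every target with $\|y_d\|\le M_0$ has a unique solution $(y,u)$. It satisfies (12), and every solution of (9) satisfies $\|u-u_h\|\le Ch$.*

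*(b) If $1\le s\le3/2$, there are targets of arbitrarily small $L^\infty$ norm with more than one solution.*

**Proof.** Only the error estimate remains. By (12) and Lemma 2.1,

$$\frac\alpha4\|u-u_h\|^2\le J(y(u_h),u_h)-\mathcal J(y_d)\le Ch^2.\qquad\square$$

**Remark 1.** Estimate (10) is weaker than the bound $|\{0<|y|<t\}|\le Ct$ assumed in [11], in that it has the weight $|p|$ and the exponent $1/2$. For $s>1$, however, it holds at every solution, with no smallness or nondegeneracy assumption.

**4. Algorithm and complexity.** From now on, $s,\alpha,\lambda,q,M$ are fixed rational numbers. An *admissible target* is a function that is piecewise constant on one of the meshes $T^h$, is bounded in absolute value by $M$, and is given by the list of its rational values.

The input of the *value problem* consists of an admissible target and an integer $1/\epsilon\ge4$ written in unary. The task is to output a number within $\epsilon$ of $\mathcal J(y_d)$. Time is measured in bit operations.

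**4.1. Numerical algorithm.** Let $s>1$. We modify the projection gradient method of [16] by freezing the coarse part of the adjoint state. This is a Lyapunov–Schmidt reduction followed by a grid search. Searching only a few nonconvex directions is a known device in quadratic programming [15].

Let $b_0$ be an integer bound for $\|p\|_{L^\infty}$, obtained from (8). Set

$$\pi(\xi)=\min\big(q,\max(-\xi,-b_0)/\alpha\big).$$

The function $\pi$ is bounded and Lipschitz, and $u=\pi(p)$ at every solution.

**Projection gradient method with coarse search**

1. Choose a tolerance $\tau$, dyadic mesh sizes $h\le H$, and a number of steps $k_*$.
2. For each $a\in U^H$ with values in $\tau\mathbb Z\cap[-b_0,b_0]$, set $v^0=a$ and perform step 3 for $k=0,\dots,k_*-1$.
3. Compute $y_h^k=y_h(\pi(v^k))$ and the solution $p_h^k\in V_0^h$ of
$$(\nabla p_h^k,\nabla w_h)+(f'(y_h^k)p_h^k,w_h)=(y_h^k-y_d,w_h)\qquad\forall w_h\in V_0^h.$$
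Set $v^{k+1}=a+(Q_h-Q_H)p_h^k$.
4. Among the controls $\pi(v^{k_*})$, return one with the least discrete cost, together with that cost.

**Lemma 4.1.** *Let $s>1$ and $0<\tau\le1/4$. One can choose $H^{-1}\le C\mathcal L(\tau)^2$, $k_*\le C|\log\tau|$, and $h^{-1}$ polynomial in $\tau^{-1}$, so that the returned cost and the exact cost of the returned control are within $C\tau$ of $\mathcal J(y_d)$. The running time is at most*

$$\exp\big(C\mathcal L(\tau)^{2n}|\log\tau|\big)$$

*times a polynomial in the input length.*

**Proof.** Fix a solution $(y,u)$ with adjoint state $p$. Choose a start $a$ with $\|a-Q_Hp\|\le\tau$, and put $d_k=\|v^k-p\|$. Let $y^k$ and $p^k$ be the exact state and adjoint state of the control $\pi(v^k)$.

By Lemma 2.1, $\|f'(y^k)-f'(y_h^k)\|\le Ch^{\beta-1}$. Compare both $p^k$ and $p_h^k$ with the solution of the continuous adjoint equation in which $y_h^k$ replaces $y^k$. Then (6) and Céa's lemma give

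$$\|p^k-p_h^k\|\le Ch^{\beta-1}.\tag{14}$$

The function $e=p^k-p$ solves

$$-\Delta e+f'(y^k)e=y^k-y-\big(f'(y^k)-f'(y)\big)p,$$

and $\|y^k-y\|_{L^\infty}\le Cd_k$. Apply (6), then (11) with $d=Cd_k+\tau$, and then Lemma 3.3. This gives

$$\|\Delta e\|_{L^1}\le C\mathcal L(\tau)(d_k+\tau).\tag{15}$$

The sine coefficients of $e$ satisfy $|\hat e_m|\le C|m|^{-2}\|\Delta e\|_{L^1}$. Split $e=e_1+e_2$ into the frequencies $|m|\le1/H$ and $|m|>1/H$. Since $n\le3$,

$$\|e-Q_He\|\le CH\|\nabla e_1\|+\|e_2\|\le CH^{1/2}\|\Delta e\|_{L^1}.\tag{16}$$

Now

$$v^{k+1}-p=(a-Q_Hp)+Q_h(I-Q_H)(p_h^k-p)+(Q_hp-p).$$

Thus (8) and (14)–(16) yield

$$d_{k+1}\le\tau+C_1H^{1/2}\mathcal L(\tau)(d_k+\tau)+Ch^{\beta-1}.$$

Take the largest dyadic $H\le1$ with $C_1H^{1/2}\mathcal L(\tau)\le\frac12$, and the largest dyadic $h\le H$ with $h^{\beta-1}\le\tau$. Then $d_{k+1}\le\frac12d_k+C\tau$, so $d_{k_*}\le C\tau$ after $O(|\log\tau|)$ steps. This candidate has cost at most $\mathcal J(y_d)+C\tau$. All candidates are feasible, and their discrete and exact costs differ by $O(h^2)$. This proves the accuracy claim.

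An additional error of size $\tau$ in each step changes only the constants. To solve the discrete state equation, continue $f$ by a constant beyond the bound in Lemma 2.1. The equation is then strongly monotone and Lipschitz in the $H^1_0$ norm. A damped Richardson iteration preconditioned by the discrete Laplacian contracts at a rate independent of $h$. The integrands are piecewise Hölder continuous, so quadrature and rounding reach any fixed power of $h$ in polynomial time. Finally, there are at most $(C/\tau)^{CH^{-n}}$ starts. □

**4.2. Simulation of plate problems.** A *plate problem of size $P$*, where $P$ is an integer, is a functional

$$\mathcal F(z)=\frac12\int_D|\nabla^2z|^2dX+\sum_{j=1}^kW_j(z(X_j)),\qquad D=(-L,L)^n,\tag{17}$$

with the following data. The number $L\le P$ is a positive integer, and the points $X_j\in D$ are rational. Each $W_j:\mathbb R\to\mathbb R$ is piecewise quadratic with rational coefficients and break points, is $P$-Lipschitz, and vanishes at zero. The description has at most $P$ bits, so $k\le P$. No convexity is required. Set

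$$\mathcal F_-=\inf_{H^2(D)}\mathcal F,\qquad\mathcal F_+=\inf\{\mathcal F(z):z\in H_0^2(D),\ \|z\|_{H^2}\le P,\ \|z\|_{L^\infty}\le P\}.$$

**Lemma 4.2.** *Let $1\le s<3/2$. There is an absolute constant $c_0$ with the following property. From a plate problem of sufficiently large size $P$, one can compute in time $CP^{c_0/(3-2s)}$ an admissible target $y_d$ and rational numbers $\mu_0$ and $0<\mu_1\le CP^{c_0/(3-2s)}$ such that*

$$\mathcal F_--C/P\le\mu_1\mathcal J(y_d)-\mu_0\le\mathcal F_++C/P.\tag{18}$$

**Proof.** We use the following parameters, which we have not tried to optimize:

$$T=P+1,\quad b=20P^5,\quad\gamma=P^{-7},\quad\ell=P^{-11},\quad Z=P^{51},\quad r=P^{-240},$$

$$\nu=P^{\lceil1200/(3-2s)\rceil},\qquad\delta=\nu^{-4},\qquad\kappa=\lambda\delta^{s-1}\ell^2\le\lambda\ell^2.$$

*Step 1: Decomposition of the potentials.* Replace $W_j$ by its moving average over intervals of length $P^{-3}$. This changes $\mathcal F$ by at most $1/P$, and now $|W_j'|\le P$ and $|W_j''|\le2P^4$. Put

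$$\widetilde W_j(\xi)=W_j(\xi)+b\xi+c_j,\qquad c_j=bT-W_j(-T),\qquad\bar c=\sum_jc_j.$$

The function $\widetilde W_j$ is increasing and $2b$-Lipschitz, and it vanishes at $-T$. With Euler's beta function $\mathrm B$, define for $|t|<T$

$$m_j(t)=\frac1{\mathrm B(s,2-s)}\Big[\big(b+W_j'(-T)\big)(t+T)^{1-s}+\int_{-T}^tW_j''(\tau)(t-\tau)^{1-s}d\tau\Big].$$

The integral has modulus at most $8TP^4(t+T)^{1-s}$, so $m_j\ge0$. We have

$$\int_\tau^\xi(\xi-t)^{s-1}(t-\tau)^{1-s}dt=\mathrm B(s,2-s)(\xi-\tau)\qquad\text{for }\tau<\xi.$$

Together with Taylor's formula, this gives

$$\int_{-T}^T\varphi(\xi-t)\,m_j(t)\,dt=\max\big(0,\widetilde W_j(\xi)\big)\qquad\text{for }\xi\le T.\tag{19}$$

Divide $[-T,T]$ into intervals of length $\gamma$. Let $t_i$, $i\ge1$, be their midpoints, and let $m_{ji}$ be the integral of $m_j$ over the $i$-th interval. Add the threshold $t_0=P+\frac12$ with mass $m_{j0}=8bZ$. There are at most $CP^9$ pairs $(j,i)$, and $m_{ji}\le CP^{56}$. The functions

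$$\Psi_j(\xi)=\sum_{i\ge0}m_{ji}\varphi(\xi-t_i)$$

satisfy

$$\Psi_j(\xi+2\gamma)\le\widetilde W_j(\xi)+CP^{-2}\qquad\text{for }|\xi|\le P,\tag{20}$$

$$\Psi_j(\xi-2\gamma)\ge\widetilde W_j(\xi)-CP^{-2}\qquad\text{for }\xi\le Z.\tag{21}$$

Indeed, $\varphi$ is nondecreasing, so the terms with $i\ge1$ can be compared with (19) at $\xi\pm3\gamma$, at the cost $6b\gamma\le CP^{-2}$. The term $i=0$ vanishes in (20). This proves (20), and also (21) for $\xi\le T$. For $T<\xi\le Z$, the term $i=0$ alone is at least $8bZ\varphi(1/4)\ge4bZ\ge\widetilde W_j(\xi)$.

*Step 2: The target.* Let $x_0$ be the center of $\Omega$, and let $X=(x-x_0)/\ell$. This variable ranges over a cube $\Omega_\ell$ of side $1/\ell$, which contains $(-T,T)^n$.

Choose pairwise disjoint balls $B_{ji}$ of radius $r$, with centers $X_{ji}\in3r\mathbb Z^n$, such that $B_{ji}$ lies within distance $r^{1/2}$ of $X_j$. There is room for them because $r^{-n/2}\ge P^{240}$. Let $B_{ji}'$ be the concentric ball of radius $r/2$.

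Fix a $C^5$ function $0\le\zeta\le1$, piecewise polynomial in $|X|^2$ with rational data, that is supported in the unit ball and equals $1$ for $|X|\le\frac12$. Put $\vartheta(X)=\zeta(2X)\sin(\nu\,\mathbf e\cdot X)$, where $\mathbf e$ is the first coordinate vector. Then $\|\nabla\vartheta\|\ge c\nu$. Define

$$\psi=-\sum_{j,i}t_i\,\zeta\Big(\frac{X-X_{ji}}r\Big),\qquad\theta=\sum_{j,i}a_{ji}\,\vartheta\Big(\frac{X-X_{ji}}r\Big),\qquad\omega=\psi+\theta,$$

where $a_{ji}\ge0$ is determined by

$$s\kappa\int_{B_{ji}'}|\nabla\theta|^2dX=m_{ji}.\tag{22}$$

Thus $\omega$ consists of plateaus, each carrying a ripple. The amplitudes satisfy

$$a_{ji}\le C\big(P^{56}\kappa^{-1}r^{2-n}\nu^{-2}\big)^{1/2}\le CP^{159}\nu^{2s-3}\le CP^{-1041}\le\gamma.\tag{23}$$

This is the essential use of $s<3/2$.

Let $g=b\sum_jg_j$, where $g_j$ is the multiple of $\zeta((X-X_j)/r)$ with integral one. We take

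$$y_d(x)=\alpha\delta\ell^{-4}(\Delta^2\omega+g)(X).$$

By (23),

$$\|y_d\|_{L^\infty}\le C\ell^{-4}r^{-4}\big(P^6\nu^{-4}+\max a_{ji}\big)\le CP^{-37}.$$

For large $P$ this is below $\frac12\min(M,M_1)$. By Lemma 2.2, the control constraint can be dropped.

*Step 3: The rescaled cost.* Write an arbitrary state as $y(x)=\delta Y(X)$, where $Y=\omega+z$ and $z\in\mathcal H(\Omega_\ell)$. Norms of functions of $X$ are taken over $\Omega_\ell$. Set

$$\mu_1=\frac{\ell^{4-n}}{\alpha\delta^2},\qquad\mu_0=\frac{\mu_1}2\|y_d\|_{L^2(\Omega)}^2-\frac12\|\Delta\omega\|^2-(g,\omega)+\bar c.$$

Insert (5) into (1). The term $\Delta^2\omega$ in the target cancels the cross term $(\Delta\omega,\Delta z)$. We obtain $\mu_1J-\mu_0=\mathcal E(z)-\bar c$, where

$$\mathcal E(z)=\frac12\|\Delta z\|^2-(g,z)+\mathcal N+\mathcal S,$$

$$\mathcal N=s\kappa\int\varphi(Y)|\nabla Y|^2dX,\qquad\mathcal S=\frac{\kappa^2}2\|\max(0,Y)^s\|^2+\frac{\ell^4}{2\alpha}\|Y\|^2.$$

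Let $\mathcal N_0=s\kappa\int\varphi(Y)|\nabla\theta|^2dX$, and suppose that $\|z\|_{C^{0,1/2}}\le Z$. Within distance $r^{1/2}$ of $X_j$, we then have $|z-z(X_j)|\le Zr^{1/4}\le\gamma$. On $B_{ji}'$, it follows that $|Y-(z(X_j)-t_i)|\le2\gamma$. Hence, by (22),

$$\sum_j\Psi_j(z(X_j)-2\gamma)\le\mathcal N_0\le\sum_j\Psi_j(z(X_j)+2\gamma),\qquad\Big|(g,z)-b\sum_jz(X_j)\Big|\le\frac CP.\tag{24}$$

Below we use the embeddings of $H^2(\Omega_\ell)$ into $C^{0,1/2}$ and $W^{1,4}$. Their constants are independent of $\ell$, because $\Omega_\ell$ is a union of unit cubes.

*Step 4: Upper bound.* Let $z$ be a competitor for $\mathcal F_+$, extended by zero. Then (24) applies. The function $Y$ is supported in $[-T,T]^n$, and $|Y|\le3P$. Thus $\mathcal S\le C/P$. By (20) and (24),

$$\mathcal N_0\le\sum_j\widetilde W_j(z(X_j))+C/P\le CP^7.$$

Since $n\ge2$, we have $\|\nabla\psi\|^2\le CP^9T^2r^{n-2}\le CP^{11}$. Therefore

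$$s\kappa\int\varphi(Y)|\nabla(z+\psi)|^2dX\le C\ell^2P^{12}=CP^{-10}.$$

The triangle inequality with weight $\varphi(Y)$ gives $\mathcal N^{1/2}\le\mathcal N_0^{1/2}+CP^{-5}$, so $\mathcal N\le\mathcal N_0+C/P$. It follows that

$$\mathcal E(z)-\bar c\le\mathcal F(z)+C/P.$$

This proves the upper bound in (18). The choice $z=0$ also gives $\min\mathcal E\le CP^7$.

*Step 5: Lower bound.* Let $z$ minimize $\mathcal E$. We have $\|z\|_{H^2}\le C\ell^{-2}\|\Delta z\|$ and $\|g\|_{L^1}\le CP^6$. As $\mathcal N,\mathcal S\ge0$,

$$\frac12\|\Delta z\|^2\le CP^7+CP^6\ell^{-2}\|\Delta z\|.$$

Thus $\|z\|_{H^2}\le CP^6\ell^{-4}=CP^{50}$. For large $P$, we conclude that $\|z\|_{C^{0,1/2}}\le Z$ and $\|\nabla z\|_{L^4}\le Z$. In particular, (24) applies, and $\mathcal N\le CP^7+(g,z)\le CP^{57}$.

Let $U$ be the union of the balls $B_{ji}'$. The function $\theta$ vanishes outside $U$, while $\nabla\theta=\nabla Y-\nabla z$ in $U$. Moreover,

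$$s\kappa\int_U\varphi(Y)|\nabla z|^2dX\le CZ^3|U|^{1/2}\le CZ^3P^5r=CP^{-82}.$$

Hence $\mathcal N_0^{1/2}\le\mathcal N^{1/2}+CP^{-41}$, and so $\mathcal N_0\le\mathcal N+C/P$. Using (21), (24) and $\|\Delta z\|=\|\nabla^2z\|$, we obtain

$$\mathcal E(z)-\bar c\ge\mathcal F(z|_D)-C/P.$$

This proves the lower bound in (18).

*Step 6: Rounding.* We have $\mu_1\le C\nu^8$, and the Lipschitz constant of $y_d$ is bounded by an absolute power of $\nu$. Replace $y_d$ by a rational piecewise constant function within $\nu^{-9}$ in $L^\infty$. This function is admissible, and $\mu_1\mathcal J(y_d)$ changes by at most $C/P$. Round $\mu_0$ within $1/P$.

The required mesh size and numerical tolerances are absolute powers of $1/\nu$. The numbers $m_{ji}$, $a_{ji}$ and $\mu_0$ are given by the explicit formulas above, and quadrature computes them to these tolerances. The total time is at most $C$ times an absolute power of $\nu$. □

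**4.3. Reduction from independent sets.** We use a variant of the unit disk construction of Clark, Colbourn and Johnson [6]. A *configuration of size $N$* consists of at most $N$ points $\xi_i$ in the planar disc of radius $N$, with coordinates in $\frac12\mathbb Z+\frac{\sqrt3}2\mathbb Z$. The distance between any two of them must be either $1$ or at least $\sqrt2$. Join the pairs at distance $1$, and let $\iota$ be the independence number of this graph.

**Lemma 4.3.** *Computing $\iota$ is NP-hard, with $N$ written in unary.*

**Proof.** The independence number of planar graphs of maximum degree three is NP-hard to compute [7]. Such a graph can be drawn in polynomial time on a square grid of polynomial size, with edges as noncrossing grid paths [13].

Magnify the drawing by $10$ and take all lattice points on it. Each original edge becomes a path of even length. On each path, select one magnified grid segment, say from $(0,0)$ to $(10,0)$. Replace $(5,0)$ by the two points $(9/2,\sqrt3/2)$ and $(11/2,\sqrt3/2)$.

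Consecutive points have distance $1$, and all other pairs have distance at least $\sqrt2$. Each edge has received an even number of new vertices. Subdividing an edge twice raises the independence number by exactly one. Thus $\iota$ determines the independence number of the original graph. □

The next lemma uses the classical correspondence between independent sets and antiferromagnetic spin systems [3]. The required sign of the interaction comes from the oscillation of a plate on an elastic foundation.

**Lemma 4.4.** *From a configuration of size $N\ge2$, one can construct in polynomial time a plate problem and a number $\Theta\ge cN^{-11}$, given to any required inverse polynomial accuracy, such that*

$$-\Theta\iota-\Theta/5\le\mathcal F_-\le\mathcal F_+\le-\Theta\iota+\Theta/5.$$

*This holds for every size $P\ge CN^{c_1}$, where $c_1$ is absolute.*

**Proof.** The fundamental solution $G\in H^2(\mathbb R^n)$ of $\Delta^2+4$ is radial and Lipschitz. At radius $t$ it is

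$$G(t)=\frac{e^{-t}\sin t}{8\pi t}\quad(n=3),\qquad G(t)=\frac1{4\pi}\operatorname{Im}K_0((1-\mathrm i)t)\quad(n=2),$$

where $K_0$ is the modified Bessel function. For $n=2$, its standard asymptotics give

$$G(t)=c\,t^{-1/2}e^{-t}\big(\sin(t+\pi/8)+O(1/t)\big).$$

In both dimensions, $G$ and its first two derivatives are $O(e^{-t})$ for $t\ge1$.

Let $d$ be the least element of $\frac{3\pi}2+2\pi\mathbb N$ above $10\log N+d_0$, where $d_0$ is a large absolute constant. Put $\Theta=-G(d)$. Then $\Theta\ge ce^{-d}/d\ge cN^{-11}$. By increasing $d_0$, we can make $N^2e^{-\sqrt2d}/\Theta$ as small as we wish, uniformly in $N$.

Regard the plane as a subspace of $\mathbb R^n$. Let $S_i=d\xi_i$ and $e_0=G(0)/2-\Theta>0$. For a vector $\sigma$ with entries in $\{0,1\}$, define

$$I(\sigma)=e_0\sum_i\sigma_i-\frac12\sum_{i,j}\sigma_i\sigma_jG(S_i-S_j).$$

Then

$$I(\sigma)=\Theta\Big(-\sum_i\sigma_i+\sum_{\text{edges }ij}\sigma_i\sigma_j\Big)+O\big(N^2e^{-\sqrt2d}\big).$$

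The bracket has minimum $-\iota$, since removing one endpoint of a selected edge does not increase it. Round $S_i$ and $e_0$ to rationals within $e^{-2d}$, and use the rounded values from now on. We still have

$$\big|\min_\sigma I(\sigma)+\Theta\iota\big|\le\Theta/10.\tag{25}$$

Let $L=\lceil8dN\rceil$, $D=(-L,L)^n$ and $\rho=1/\lceil e^{2d}\rceil$. Divide $D$ into cubes of side $\rho$, and let $\mathcal C$ be the set of their centers. Define

$$\mathcal F(z)=\frac12\int_D|\nabla^2z|^2dX+\sum_{X\in\mathcal C}W(z(X))+\sum_i\min\big(0,e_0-z(S_i)\big).\tag{26}$$

Here $W(\xi)=2\rho^n\xi^2$ for $|\xi|\le C_2N$, continued affinely as a $C^1$ function, and $C_2$ is a large absolute integer. This is a plate problem of size polynomial in $N$. Its last sum equals

$$\min_\sigma\Big[e_0\sum_i\sigma_i-\Lambda_\sigma(z)\Big],\qquad\Lambda_\sigma(z)=\sum_i\sigma_iz(S_i).$$

For a set $O$, write $a_O(z,v)=\int_O(\nabla^2z:\nabla^2v+4zv)\,dX$. The function $z_\sigma=\sum_i\sigma_iG(\cdot-S_i)$ satisfies $a_{\mathbb R^n}(z_\sigma,v)=\Lambda_\sigma(v)$ for $v\in H^2(\mathbb R^n)$. In particular,

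$$A_\sigma:=a_{\mathbb R^n}(z_\sigma,z_\sigma)=\sum_{i,j}\sigma_i\sigma_jG(S_i-S_j)\le CN^2.$$

Take $\chi\in C_c^\infty(D)$ with $\|\chi\|_{C^2}\le C$ and $\chi=1$ on $(-L+1,L-1)^n$. Outside the latter cube, the $H^2$ norm of $z_\sigma$ is at most $CNe^{-2d}$. Summation over unit cubes gives $\|z\|_{H^2(D)}^2\le Ca_D(z,z)$. Consequently, for $z\in H^2(D)$,

$$\Lambda_\sigma(z)=a_D(z_\sigma,\chi z)\le\big(A_\sigma^{1/2}+CNe^{-2d}\big)a_D(z,z)^{1/2}.\tag{27}$$

Let $a_\rho$ be obtained from $a_D$ by replacing $\int_Dz^2$ with $\rho^n\sum_{X\in\mathcal C}z(X)^2$. On a cell $Q$ with center $X$, the scaled Sobolev inequality gives $\|z-z(X)\|_{L^2(Q)}\le C\rho\|\nabla z\|_{H^1(Q)}$. Hence

$$|a_\rho(z,z)-a_D(z,z)|\le C\rho\,a_D(z,z).\tag{28}$$

By (27) and (28),

$$\frac12a_\rho(z,z)-\Lambda_\sigma(z)\ge-\frac12A_\sigma-CN^2e^{-2d}\qquad\forall z\in H^2(D).$$

At $z=\chi z_\sigma\in H_0^2(D)$, the left side is at most $-\frac12A_\sigma+CN^2e^{-2d}$.

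Both $\chi z_\sigma$ and the minimizer of this quadratic functional have $H^2$ and $L^\infty$ norms at most $CN$. For large $C_2$, the affine continuation of $W$ leaves the functional unchanged near these two functions. The modified functional is convex for fixed $\sigma$, so its minimum is also unchanged.

Minimizing over $\sigma$ shows that $\mathcal F_-$ and $\mathcal F_+$ are within $CN^2e^{-2d}\le\Theta/10$ of $\min I$. Together with (25), this proves the lemma. □

The exponential time hypothesis [10] implies that 3-SAT with $m$ variables cannot be decided in time $2^{o(m)}$. We can now state our second main result.

**Theorem 4.5.** *Fix $n\in\{2,3\}$ and any rational numbers $\alpha,\lambda,q,M>0$ and $s\ge1$. The value problem for (1)–(3) on $(0,1)^n$ has the following complexity.*

*(a) If $s>3/2$, it can be solved in polynomial time. The degree of the polynomial may depend on the fixed parameters.*

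*(b) If $1\le s\le3/2$, it can be solved in time*

$$\exp\big(C\epsilon^{-n(3-2s)}|\log\epsilon|^{3n+1}\big)$$

*times a polynomial in the input length. For $s=3/2$, this is quasi-polynomial.*

*(c) If $1\le s<3/2$, it is NP-hard. Moreover, there is an absolute constant $c_*>0$ such that, under the exponential time hypothesis, it cannot be solved in time*

$$\exp\big(O(\epsilon^{-c_*(3-2s)})\big)$$

*times a polynomial in the input length.*

*The algorithms in (a) and (b) also return a feasible control whose cost is at most $\mathcal J(y_d)+\epsilon$.*

**Proof.** For $s>1$, parts (a) and (b) follow from Lemma 4.1 with $\tau=c\epsilon$.

For $s=1$, take $h$ comparable to $\epsilon$. The proof of Lemma 2.1 shows that rounding $Q_hu$ down to multiples of $h$ gives a feasible control with cost at most $\mathcal J(y_d)+Ch$. Its $L^2$ norm is bounded, so its values are bounded by $Ch^{-n/2}$. We test all $\exp(O(h^{-n}|\log h|))$ controls of this kind.

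For (c), apply Lemma 4.2 to the plate problem of Lemma 4.4. Choose $P$ polynomial in $N$ and so large that $C/P\le\Theta/10$ in (18). Then

$$|\mu_1\mathcal J(y_d)-\mu_0+\Theta\iota|\le3\Theta/10.$$

An approximation of $\mathcal J(y_d)$ within $\epsilon\le\Theta/(10\mu_1)$ therefore determines the integer $\iota$. Both the construction time and $1/\epsilon$ are polynomial in $N$. Lemma 4.3 gives NP-hardness.

Starting from 3-SAT with $m$ variables, the combined reduction has running time and inverse accuracy at most $Cm^{c_2/(3-2s)}$, with $c_2$ absolute. Take $c_*=1/(2c_2)$. An algorithm with the running time in (c) would then decide 3-SAT in time $\exp(O(m^{1/2}))$. □

**Remark 2.** Let $1\le s<3/2$, and suppose that $\mathrm P\ne\mathrm{NP}$. By Lemma 2.1, no method can compute the discrete minimum $\mathcal J_h(y_d)$ within $O(h^2)$, or within any fixed positive power of $h$, for all admissible targets in time polynomial in $1/h$ and the input length. For $s=1$, this covers the smoothing SQP method and the projection gradient method of [16], with any polynomial number of restarts. No smallness condition on $\lambda$, $1/\alpha$ or $\|y_d\|_{L^\infty}$ can provide such a guarantee. This is an asymptotic worst-case statement about highly oscillatory targets, and it is consistent with the experiments in [16].

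**Remark 3.** The reflection argument in Lemma 3.2 uses the shape of $\Omega$. Both sides of the threshold use that the control acts on all of $\Omega$ and that its cost is centered at zero. We make no claim for boundary control or a nonzero desired control. Whether the value problem can be solved in polynomial time at $s=3/2$ remains open.
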